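# The Memory–Projection Trade-off in Equality-constrained Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Projection-efficient methods for equality-constrained bilevel optimization store a few vectors and call a projection oracle polynomially often in $1/\epsilon$. A method that stores the projection matrices needs no further calls. This paper determines the trade-off between these extremes. Let $D_x$ and $D_y$ be the degrees of freedom of the upper- and lower-level constraints, where a rank-$r$ constraint in $\mathbb R^d$ has $r(d-r)$. Under explicit conditions on the dimensions, ranks and budgets, reaching an $\epsilon$-stationary point with $\Pi_x$ upper-level and $\Pi_y$ lower-level projections takes
$$D_x\log_+\frac1{\epsilon\Pi_x}+D_y\log_+\frac1{\epsilon\Pi_y}\pm O(D_x+D_y)$$
bits of memory, where $\log_+=\max\{\log_2,0\}$. Both leading constants are exactly one. The lower bound holds for all randomized algorithms with a polynomial query budget, already in polylogarithmic dimension. A cached variant of alternating implicit projected SGD attains it with $O(\epsilon^{-2})$ samples.

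## 1 Introduction

Projected stochastic gradient descent (SGD) treats a constraint as a black box: it submits a vector and receives its projection. Xiao, Shen, Yin and Chen (2022) brought this approach to bilevel problems with linear equality constraints at the upper level (UL) and the lower level (LL). We study the homogeneous, uncoupled case
$$\min_{x\in\mathcal X}\ F(x):=f(x,y^*(x))\quad\text{s.t.}\quad y^*(x):=\arg\min_{y\in\mathcal Y}\ g(x,y),\tag{1}$$
where $\mathcal X=\operatorname{Ker}B\subset\mathbb R^{d_x}$ and $\mathcal Y=\operatorname{Ker}A\subset\mathbb R^{d_y}$. Write $r_x=\operatorname{rank}B$, $r_y=\operatorname{rank}A$, and $D_o=r_o(d_o-r_o)$ for each level $o\in\{x,y\}$.

Their algorithm AiPOD uses $\tilde O(\epsilon^{-2})$ projections. Motivated by the cost of high-rank projection matrices, they also propose E2-AiPOD, for which they report $\tilde O(\epsilon^{-1.5})$ projections.

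However, $d_x+d_y$ projections reveal both projection matrices, after which no more are needed. When the dimension is far below $1/\epsilon$, projections can therefore be a bottleneck only because the algorithm does not store these matrices. This raises the question:

<p align="center"><i>How much memory does it take to reduce the UL and LL projection counts to given budgets?</i></p>

### 1.1 Contributions

- **C1)** We prove that budgets $\Pi_x,\Pi_y$ require $\sum_oD_o\log_+\frac{c}{\epsilon\Pi_o}$ bits (Theorem 1). The costs of the two levels add, so no encoding lets them share memory.
- **C2)** We give an algorithm, C-AiPOD, that meets the budgets with $\sum_oD_o\log_+\frac{C}{\epsilon\Pi_o}$ bits and a constant number of working vectors (Theorem 2).
- **C3)** With only an LL constraint, the optimal projection count with $M$ bits is $\Theta(2^{-M/D_y}/\epsilon)$ down to $\min\{r_y,d_y-r_y\}$ (Corollary 2). Up to constants, each extra bit per degree of freedom halves the count.

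| | AiPOD | E2-AiPOD | C-AiPOD | Lower bound |
|---|---|---|---|---|
| memory | $O(1)$ vectors | $O(1)$ vectors | $M$ bits | $M$ bits |
| samples | $\tilde O(\epsilon^{-2})$ | $\tilde O(\epsilon^{-2})$ | $O(\epsilon^{-2})$ | any polynomial |
| projections | $\tilde O(\epsilon^{-2})$ | $\tilde O(\epsilon^{-1.5})$ | $O(2^{-M/D_y}/\epsilon)$ | $\Omega(2^{-M/D_y}/\epsilon)$ |

*Table 1: Comparison in the setting of Corollary 2. The first two columns are as reported by Xiao et al. (2022).*

### 1.2 Technical challenges

- **T1)** The hard instance must test the algorithm's knowledge of a constraint to relative precision $1/R$ while spending only $O(R\epsilon)$ of the objective gap. A quadratic test spends $R^2\epsilon$ and gives the wrong exponent.
- **T2)** The hard objective depends on the constraints, so its gradient oracle can serve as external memory.
- **T3)** Separate lower bounds for the two levels give only the maximum of the two costs. To get the sum, we must decode both constraints from one memory state.

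### 1.3 Related works

**Projection complexity.** E2-AiPOD builds on ProxSkip (Mishchenko et al., 2022). Kornowski et al. (2024) obtain an $\tilde O(\epsilon^{-1})$ rate, in our convention, for deterministic equality-constrained bilevel problems. The closest lower bound is by Hamaguchi, Marumo and Takeda (2026): deterministic algorithms need $\Omega(\epsilon^{-1})$ projections, even for a known objective. Their feasible set is curved, and its dimension grows with the number of projections. We treat subspaces in low dimension, where no such bound holds without a memory limit.

**Memory–query trade-offs.** Marsden et al. (2022) showed that optimal query complexity in convex optimization needs superlinear memory. Menart, Nikolov and Shamir (2026) locate a transition near $d^2$ bits, and Yu and Blanchard (2026) give exponential trade-offs for feasibility problems. These works count subgradient or separation queries. Our curve lies above the quadratic threshold, and we know of no earlier trade-off of this kind with matching leading constants.

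**Techniques.** Hiding a chain in random directions follows Carmon et al. (2020). Hard nonconvex functions in low dimension are known (Wu et al., 2026; arXiv:2612.39689; arXiv:2612.42959), and we do not claim that phenomenon. We build our own function because it must host prescribed tests of the constraints. Our replay argument is in the style of Gennaro and Trevisan (2000) and of memory-bound functions (Dwork, Goldberg and Naor, 2003). The test vectors form an erasure-robust frame (Fickus and Mixon, 2012). C-AiPOD combines the three-sequence iteration of Dagréou et al. (2022) and E2-AiPOD, lazy refreshing (Chen et al., 2018), and a randomized range finder (Halko et al., 2011).

## 2 A Memory Lower Bound for Projection-efficient Methods

In this section, we fix the model, construct the hard function and state the lower bound.

### 2.1 Preliminaries

Norms are Euclidean or operator norms, and $\log=\log_2$. The orthogonal projectors onto $\mathcal X$ and $\mathcal Y$ are $P_x$ and $P_y$, and $\|w\|_{P_x}=\|P_xw\|$.

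**Assumption 1.** The maps $f,\nabla f,\nabla g,\nabla_{xy}g,\nabla_{yy}g$ are $\ell$-Lipschitz.

**Assumption 2.** Each $g(x,\cdot)$ is $\mu$-strongly convex.

**Assumption 3.** An *objective call* at $(x,y)$ returns fresh unbiased estimates of $\nabla f,\nabla g,\nabla_{xy}g,\nabla_{yy}g$ with variance at most $\sigma^2$.

**Assumption 4.** $F(0)-\inf_{\mathcal X}F\le\Delta$ and $\|\nabla_yg(0,0)\|\le\Delta$.

Let $\mathcal P$ be the class of such problems with given dimensions and ranks and with $(\ell,\mu,\sigma,\Delta)=(2,1,1,1)$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

**Definition 1.** An *$(M,Q,\Pi_x,\Pi_y)$-algorithm* keeps a state of $M$ bits, with a fixed initial value. It reads a step counter and a random seed for free. Its *configuration* is the pair (counter, state).

In each of at most $Q$ steps it makes one call, determined by the configuration and the seed. The call is an objective call, a UL projection $w\mapsto P_xw$, or an LL projection $w\mapsto P_yw$. The next state is any measurable function of the configuration, the seed and the exact answer. The output $\hat x$ is determined by the final configuration and the seed.

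On every problem in $\mathcal P$, the expected numbers of UL and LL projections must be at most $\Pi_x$ and $\Pi_y$, and
$$\mathbb E\|\nabla F(P_x\hat x)\|_{P_x}^2\le\epsilon.\tag{2}$$

Criterion (2) is the one used for E2-AiPOD. We count every product with $P_y$ as an LL projection, including those used for Hessian inversion.

### 2.2 The hard function

The function poses a sequence of tests. Test $i$ shows a vector $a_i$ and asks for $Ga_i$ up to constant error, where $G$ parametrizes a constraint. A binary counter lets all tests reuse the same variables.

Let $\nu(w)=\sqrt{1+\|w\|^2}$. Fix a smooth nondecreasing $\chi$ with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. Define the ramp
$$\gamma_{a,b}(t)=2\int_{-\infty}^t\chi(s-a+1)\,\chi(b+1-s)\,ds .$$
It is nondecreasing, vanishes for $t\le a-1$, has slope $2$ on $[a,b]$, and is at most $2(b-a+2)$.

The variables are $z=(z_1,\dots,z_L)\in(\mathbb R^{d_0})^L$ and three vectors $p,q_x,q_y$. Let $G_x,G_y$ be matrices of norm at most $3$ that map $p$ into the spaces of $q_x,q_y$. Take a complete binary tree with leaves $1,\dots,T$, where $T=2^L\geq2$.

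**Gates.** For $i<T$, *gate* $i$ sits at the lowest common ancestor of leaves $i$ and $i+1$. If that node has height $j$, set
$$t_i=2\langle v_i,z_j\rangle-\nu(z_j),$$
where $v_i\in\mathbb R^{d_0}$ is a unit vector.

**Leaves.** Leaf $i$ has a level $o(i)\in\{x,y\}$, a radius $R_i\ge1$, a *hint* $a_i$ with $\|a_i\|\le R_i$, and a *key* $b_i$ with $\|b_i-G_{o(i)}a_i\|\le1$. Set $W_i=18R_i$ and
$$S_i=\chi\big(5-\|q_{o(i)}-b_i\|\big),\qquad \phi_i=\nu(p-a_i)-\nu(p)+R_i+16-\gamma_{-5,1}(t_i)\,S_i .$$
For $i=T$ the last term of $\phi_i$ is omitted.

**Internal nodes.** Let $\tau$ have height $j$, gate $i$, and left and right children $\tau0,\tau1$. Set
$$\rho_\tau=(3/4)^j\sum_{k\text{ leaf of }\tau}R_k,\qquad s_\tau=\chi(t_i/\rho_\tau-1),\qquad W_\tau=W_{\tau0}+W_{\tau1}+6\rho_\tau,$$
$$\phi_\tau=(1-s_\tau)(\phi_{\tau0}+W_{\tau1})+s_\tau\phi_{\tau1}+6\rho_\tau-\gamma_{1,2\rho_\tau}(t_i).\tag{3}$$
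Finally, let
$$\Phi(z,p,q_x,q_y)=\phi_{\rm root}+\nu(p)+\sum_{j=1}^L\nu(z_j),\qquad\Psi(z,p)=\Phi(z,p,G_xp,G_yp).$$

### 2.3 Theoretical analysis

The following three statements are proved in Appendix B. The first shows that a test of radius $R$ costs only $O(R)$ in objective value.

**Lemma 1 (Regularity).** $\|\nabla^2\Phi\|\le C$, $\ \|\nabla\Phi\|\le C\sqrt T$, and $\Phi(0)-\inf\Phi\le36\sum_iR_i$.

**Lemma 2 (No early stationary points).** If $\|\nabla\Psi(z,p)\|<1/2$, then $t_{T-1}>0$.

**Theorem 1 (Memory lower bound).** Let $\epsilon\le1/2$, $Q\ge1/\epsilon$ and $\Pi_x,\Pi_y\ge1$. Suppose that
$$r_x=0\ \text{ or }\ r_x\ge d_x/2,\qquad d_y\ge2\log Q,\qquad d_x-r_x\ge\min\{r_y,d_y-r_y\}+C\log^3Q.\tag{4}$$
Then every $(M,Q,\Pi_x,\Pi_y)$-algorithm satisfies
$$M\ \ge\ D_x\log_+\frac c{\epsilon\Pi_x}+D_y\log_+\frac c{\epsilon\Pi_y}.$$

The hard instances have no noise and a quadratic LL objective with $\nabla_{yy}g=I$. The proof still applies if an objective call returns all derivatives and a projection returns the entire matrix $P_x$ or $P_y$. Theorem 1 therefore also bounds the number of passes over the constraint data.

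## 3 C-AiPOD: A Cached Variant of AiPOD

In this section, we show that Theorem 1 is attained.

### 3.1 Algorithm development

**Cache the projectors.** The next lemma, proved in Appendix C.1, stores a projector at the required bit rate without ever holding a more precise copy.

**Lemma 3 (Cache).** Let $P$ be an orthogonal projector on $\mathbb R^d$ of known rank $m$ or $d-m$, where $1\le m\le d/2$, and let $\delta\in(0,1)$. With $17m$ projections and $m(d-m)\log(C/\delta)$ bits, one can store a matrix $\tilde P$ such that $\|\tilde P-P\|\le\delta$ with probability at least $1-6e^{-m/2}$.

For $\delta=1$ we take $\tilde P=0$ and store nothing.

**Project lazily.** Let $K$ be the number of iterations. The routine $\mathrm{Lazy}(w)$ keeps an anchor $(w_0,Pw_0)$. If there is no anchor yet, or if $\delta\|w-w_0\|>K^{-1/2}$, it sets $w_0=w$ and calls the oracle. It returns $Pw_0+\tilde P(w-w_0)$, which is within $K^{-1/2}$ of $Pw$.

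> **Algorithm 1 (C-AiPOD).** Cache $P_x$ and $P_y$ to accuracies $\delta_x$ and $\delta_y$. Start from $x^0=0$ and $y^0=u^0=0$. For $k=0,\dots,K-1$, let hats denote averages of $K$ samples at $(x^k,y^k)$, and set
> $$\begin{aligned}y^{k+1}&=\mathrm{Lazy}_y\big(y^k-\ell^{-1}\hat\nabla_yg\big),\\ u^{k+1}&=\mathrm{clip}\Big(\mathrm{Lazy}_y'\big(u^k-\ell^{-1}(\hat\nabla_yf+\hat\nabla_{yy}g\,u^k)\big)\Big),\\ x^{k+1}&=\mathrm{Lazy}_x\big(x^k-\alpha(\hat\nabla_xf+\hat\nabla_{xy}g\,u^k)\big).\end{aligned}$$
> Output $x^k$ for a uniformly random $k<K$.

The three routines have separate anchors, and clip is the projection onto the ball of radius $\ell/\mu$. Only vectors are accumulated within a batch. Every stored vector is rounded to accuracy $K^{-2}$. If one has norm above $K^2$, the algorithm stops and outputs $0$.

### 3.2 Theoretical analysis

Write $r_o^*=\min\{r_o,d_o-r_o\}$. If $r_o^*=0$, the projector is known and needs neither a cache nor calls.

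**Theorem 2 (Complexity of C-AiPOD).** Let $\epsilon\le c$. For each level, suppose that $r_o^*=0$ or $r_o^*\ge4\log(1/\epsilon)$, and that $\Pi_o\ge\max\{1,Cr_o^*\}$. Choose a small constant $\alpha$, $K=\lceil C/\epsilon\rceil$ and $\delta_o=\min\{1,c\epsilon\Pi_o\}$. Then C-AiPOD is an $(M,Q,\Pi_x,\Pi_y)$-algorithm with $Q=O(\epsilon^{-2})$ and
$$M\le D_x\log_+\frac C{\epsilon\Pi_x}+D_y\log_+\frac C{\epsilon\Pi_y}+C(d_x+d_y)\log\frac1\epsilon .$$

The proof is in Appendix C.2. It works for any $(\ell,\mu,\sigma,\Delta)$, with constants depending on these four numbers. If $r_o^*\ge4\log(1/\epsilon)$, then $d_o\log(1/\epsilon)\le D_o$, so the working vectors can be absorbed into the constants. This gives two corollaries.

**Corollary 1 (Both levels constrained).** Assume the conditions of both theorems, $r_x^*,r_y^*>0$, and $Q\ge C\epsilon^{-2}$. The least memory that meets the budgets is
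$$D_x\log_+\frac1{\epsilon\Pi_x}+D_y\log_+\frac1{\epsilon\Pi_y}\pm O(D_x+D_y).$$

**Corollary 2 (One constraint).** Assume (4), $r_x=0$, $d_x\le d_y$, $r_y^*\ge4\log(1/\epsilon)$, $\epsilon\le c$ and $Q\ge C\epsilon^{-2}$. Suppose that $M\ge Cd_y\log(1/\epsilon)$ and $2^{-M/D_y}/\epsilon\ge r_y^*$. The optimal number of projections with $M$ bits is $\Theta(2^{-M/D_y}/\epsilon)$.

For example, take $d_x=d_y=d$, a sufficiently large polylogarithm of $1/\epsilon$, and $r_y=d/2$. With $O(d^2)$ bits, the optimal count is $\Theta(\epsilon^{-1})$. For fixed $a\in(0,1)$, reducing it to $\epsilon^{-1+a}$ takes $\frac a4d^2\log(1/\epsilon)\pm O(d^2)$ bits.

## 4 Conclusions

Under the conditions above, the projection count of E2-AiPOD can be improved to $\Theta(\epsilon^{-1})$ with a few vectors of memory and batches of size $\Theta(1/\epsilon)$. Every further halving costs one bit per degree of freedom, separately at each level.

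The lower bound also applies to the coupled constraints $Ay+h(x)=c$ of Xiao et al., which contain (1), but our upper bound does not cover them. UL ranks strictly between $0$ and $d_x/2$, and the dependence on the condition number, remain open. Our model charges for access to an unknown constraint, so it does not address arithmetic cost or known constraints such as consensus.

# Appendix

## A Preliminaries

We use the following fact (Davidson and Szarek, 2001, Theorem II.13). For an $n\times m$ standard Gaussian matrix with $m\le n$ and any $t>0$, each of the events
$$\sigma_{\max}>\sqrt n+\sqrt m+t,\qquad\sigma_{\min}<\sqrt n-\sqrt m-t\tag{5}$$
has probability at most $e^{-t^2/2}$.

For $m\le n$ and $n\ge2$, let $\mathcal G_{n,m}$ be the law of an $n\times m$ matrix with independent $N(0,1/n)$ entries, conditioned on having norm at most $3$. By (5), the conditioning event has probability at least $1/2$.

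**Lemma 4 (Dictionary).** For every $m\geq1$ and $R>0$ there are vectors $a(1),\dots,a(100m)\in\mathbb R^m$ of norm at most $R$ with the following property. For any set $\mathcal I$ of $99m$ indices and any vectors $b(\iota)\in\mathbb R^n$,
$$\mathbb P_{G\sim\mathcal G_{n,m}}\big(\|Ga(\iota)-b(\iota)\|\le1\text{ for all }\iota\in\mathcal I\big)\le(132/R)^{mn}.$$

*Proof.* Draw $100m$ standard Gaussian vectors. By (5), with probability at least $1-100me^{-8m}-(100e)^me^{-12.5m}>0$, all have norm at most $6\sqrt m$ and every $99m$ of them form a matrix with $\sigma_{\min}\ge3\sqrt m$. Fix such vectors and multiply them by $R/(6\sqrt m)$.

Any two matrices $G,G'$ in the event satisfy $\frac R2\|G-G'\|_F\le2\sqrt{99m}$. The event therefore lies in a Frobenius ball of radius $\varrho=40\sqrt m/R$, whose volume is at most $(2\pi e\varrho^2/(mn))^{mn/2}$. The density of $\mathcal G_{n,m}$ is at most $2(n/2\pi)^{mn/2}$. The product is at most $2(66/R)^{mn}$. ∎

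## B Theoretical Analysis for the Lower Bound

### B.1 Proof of Lemma 1

Since $\nu$ is $1$-Lipschitz, $0\le\phi_i\le2R_i+16\le W_i$. By induction, $0\le\phi_\tau\le W_\tau$. Summing the definition of $W_\tau$ over heights gives $W_\tau\le36\sum_{k\text{ leaf of }\tau}R_k$. As $\nu$ is minimized at $0$, the gap bound follows. At height $j$ we also have
$$W_\tau/\rho_\tau\le36(4/3)^j,\qquad\rho_\tau\ge(3/2)^j,\qquad\Lambda_\tau:=\phi_{\tau0}+W_{\tau1}-\phi_{\tau1}\in[0,W_\tau].$$

The leaf functions have first and second derivatives bounded by $C$. Moreover $\|\nabla t_i\|\le3$ and $\|\nabla^2t_i\|\le1/\nu(z_j)$. Wherever $s_\tau$ is not locally constant, $\nu(z_j)\ge t_i\ge\rho_\tau$. Hence $\|\nabla s_\tau\|\le C/\rho_\tau$ and $\|\nabla^2s_\tau\|\le C/\rho_\tau^2$.

Write $\Gamma_\tau=\gamma_{1,2\rho_\tau}(t_i)$. Differentiating (3) gives
$$\nabla\phi_\tau=(1-s_\tau)\nabla\phi_{\tau0}+s_\tau\nabla\phi_{\tau1}-\Lambda_\tau\nabla s_\tau-\nabla\Gamma_\tau .$$
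Summing a geometric series yields $\|\nabla\phi_\tau\|\le C(4/3)^j$. Thus $\|\nabla\Phi\|\le C(4/3)^L+\sqrt{L+1}\le C\sqrt T$.

Differentiating again gives
$$\nabla^2\phi_\tau=(1-s_\tau)\nabla^2\phi_{\tau0}+s_\tau\nabla^2\phi_{\tau1}-E_\tau-\nabla^2\Gamma_\tau,$$
where $E_\tau=\Lambda_\tau\nabla^2s_\tau+\nabla\Lambda_\tau\nabla s_\tau^\top+\nabla s_\tau\nabla\Lambda_\tau^\top$ has norm at most $C(8/9)^j$.

Unroll this identity from the root. At each height, the nodes receive nonnegative weights that sum to one. The leaves contribute at most $C$, and the $E_\tau$ contribute at most $C\sum_j(8/9)^j$. Each $\nabla^2\Gamma_\tau$ has norm at most $C$ and lies in the diagonal block of $z_j$, so together these terms also contribute at most $C$. The remaining terms of $\Phi$ have a block-diagonal Hessian of norm at most $1$. ∎

### B.2 Proof of Lemma 2

Call a node *selected* if, at each ancestor $\tau$, the path from the root turns left with gate value in $(-5,1)$ or turns right with gate value above $2\rho_\tau$. The root is selected. Along such a path, every $s_\tau$ is locally constant, equal to $0$ at left turns and $1$ at right turns.

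Let $\tau$ be a selected internal node with height $j$ and gate $i$. Locally, $\phi_{\rm root}-\phi_\tau$ depends only on $z_{j+1},\dots,z_L$, and $\phi_\tau$ depends on $z_j$ only through $t_i$. Therefore
$$\nabla_{z_j}\Psi=(1+\lambda)\nabla\nu(z_j)-2\lambda v_i,\qquad\lambda=\Lambda_\tau\frac{\partial s_\tau}{\partial t_i}+\gamma_{1,2\rho_\tau}'(t_i)+\pi_i\,\gamma_{-5,1}'(t_i)S_i\ \ge0,$$
where $\pi_i\in[0,1]$ is the weight of leaf $i$ in $\phi_\tau$. Two cases are impossible.

- If $\lambda\ge2$, then $\langle v_i,\nabla_{z_j}\Psi\rangle\le1-\lambda\le-1$. In particular, $t_i\notin[1,2\rho_\tau]$.
- If $t_i\le-5$, then $\nu(z_j)\ge5/3$, so $\|\nabla\nu(z_j)\|^2\ge16/25$. Also $\langle v_i,\nabla\nu(z_j)\rangle<1/2$. The distance from $\nabla\nu(z_j)$ to the ray $\mathbb R_+v_i$ is thus at least $\sqrt{16/25-1/4}>1/2$, and so $\|\nabla_{z_j}\Psi\|>1/2$.

Hence a child of $\tau$ is selected, and by induction some leaf $i$ is selected.

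With $G=G_{o(i)}$, we have
$$\nabla_p\Psi=\nabla\nu(p-a_i)+\lambda'G^\top(Gp-b_i),$$
where $\lambda'\ge0$, and $\lambda'=0$ unless $\|Gp-b_i\|\ge4$. Since $\|b_i-Ga_i\|\le1$, the second term has nonnegative inner product with $p-a_i$. So $\|p-a_i\|/\nu(p-a_i)<1/2$, which gives $\|p-a_i\|<1$. It follows that $\|Gp-b_i\|\le4$ and $S_i=1$.

If $i<T$, gate $i$ sits at the last left turn on the path to leaf $i$. There $t_i\in(-5,1)$ and $\pi_i=S_i=1$, so $\lambda\ge2$, a contradiction. Thus $i=T$, and the path turns right at gate $T-1$. ∎

### B.3 The random instance

**Dimensions.** Set $d_0=\lceil8\ln(200Q^3)\rceil$ and reserve $d_z=d_0\lceil\log Q\rceil$ coordinates for $z$. The objective ignores any that the tree does not use. Put
$$m_x=d_x-r_x-d_z,\quad n_x=r_x,\quad m_y=\min\{r_y,d_y-r_y\},\quad n_y=d_y-m_y,\quad\bar D_o=m_on_o .$$
By (4), $m_y\le m_x$, $\bar D_y=D_y$, and $\bar D_x\ge(1-1/\log Q)D_x$. For $\xi\le Q$ we have $(1-1/\log Q)\log_+\xi\ge\log_+(\xi/2)$. After halving $c$, it therefore suffices to derive a contradiction from
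$$M<\sum_o\bar D_o\log_+\frac c{\epsilon\Pi_o}.\tag{6}$$

Call a level *active* if its term in (6) is positive. An active level has $1\le m_o\le n_o$ and $n_o\ge\log Q$. Let $\bar D$ be the sum of $\bar D_o$ over active levels. For these levels set $R_o=c_1/(\epsilon\Pi_o)$. We choose $c_1$ below and then take $c\ll c_1$, so $R_o\ge1$.

**Blocks.** If both levels are active, name them I and II so that $\Pi_{\rm I}\ge\Pi_{\rm II}$. Choose $J\in[\Pi_{\rm I}/\Pi_{\rm II},\,3\Pi_{\rm I}/\Pi_{\rm II}]$ with $J+1$ a power of two. If only one level is active, name it II and set $J=0$.

Choose a power of two $N\in[2000\Pi_{\rm II},4000\Pi_{\rm II}]$. The leaves form $N$ blocks, each consisting of $J$ leaves of level I followed by one leaf of level II. A leaf of level $o$ has radius $R_o$. For small $c_1$,
$$T\le\sum_iR_i\le16000c_1/\epsilon\le Q.\tag{7}$$

**Randomness.** For each active level, draw $G_o\sim\mathcal G_{n_o,m_o}$. For an inactive level, set $G_o=0$. The matrix $G_y$ acts on the first $m_y$ coordinates $p'$ of $p\in\mathbb R^{m_x}$, and hints of level $y$ are padded with zeros.

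For each active level, fix a dictionary $a_o(\cdot)$ of radius $R_o$ from Lemma 4. Fix also a maximal $1$-separated subset of $\mathbb R^{n_o}$, called the *net*. By comparing volumes, a ball of radius $5$ contains at most $11^{n_o}$ net points. The dictionary key $b_o(\iota)$ is the net point nearest to $G_oa_o(\iota)$, with ties broken by a fixed rule.

Each leaf $i$ draws a uniform index $\iota_i$ and uses the corresponding hint and key. Each $v_i$ is uniform on the sphere. All draws are independent.

**Embedding in (1).** Let $x=(z,p,q_x)$ and $\mathcal X=\{q_x=G_xp\}$, a constraint of rank $r_x$. Write $y=(y',y'')\in\mathbb R^{m_y}\times\mathbb R^{n_y}$ and $H=G_y/6$. The singular value decomposition of $H$ shows that
$$P_H=\begin{pmatrix}\frac12\big(I+\sqrt{I-4H^\top H}\big)&H^\top\\H&\frac12\big(I-\sqrt{I-4HH^\top}\big)\end{pmatrix}$$
is an orthogonal projector of rank $m_y$. Take $P_y=P_H$ or $P_y=I-P_{-H}$, whichever has rank $d_y-r_y$. Both have lower-left block $H$. Define
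$$g(x,y)=\tfrac12\|y-(p',0)\|^2,\qquad f(x,y)=\frac{\theta^2}{C_1}\,\Phi\Big(\frac{(z,p,q_x,6y'')}\theta\Big),\qquad\theta=20C_1\sqrt\epsilon .$$

By Lemma 1 and (7), choosing $C_1$ large and then $c_1$ small puts this instance in $\mathcal P$.

Since $y^*(x)=P_y(p',0)$, on $\mathcal X$ we have $F=(\theta^2/C_1)\Psi(z/\theta,p/\theta)$. The parametrization of $\mathcal X$ by $(z,p)$ has norm at most $\sqrt{10}$. Hence $\|\nabla\Psi\|\ge1/2$ implies $\|\nabla F\|_{P_x}^2\ge10\epsilon$.

From now on, points are written in the rescaled coordinates of $\Phi$. The projector $P_x$ does not change $z$. So (2), Markov's inequality and Lemma 2 give
$$\mathbb P\big(t_{T-1}(\hat x)>0\big)\ge0.9.\tag{8}$$

### B.4 The tests are met in order

Define $\Phi_i$ by replacing $s_\tau$ and $\Gamma_\tau$ with $0$ in (3) at every node whose gate has index at least $i$. Then $\Phi_i=\Phi$ near any point at which $t_k<0$ for all $k\ge i$.

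The weight of leaf $k+1$ contains the factor $s_\tau$ of gate $k$. So $\Phi_i$ involves only the hints and keys of leaves $1,\dots,i$ and the directions $v_k$ with $k\le i$. It involves $v_i$ only through $\gamma_{-5,1}(t_i)S_i$.

An objective call *hits* a key $b$ of level $o$ if $\|q_o-b\|\le5$. If it does not hit $b$, every $S_k$ with that key vanishes near the query point.

The *staged run* of the algorithm starts in stage $1$. In stage $i$, objective calls are answered using $\Phi_i$ and projections are answered correctly. The stage finishes once a call that hits $b_i$ has been answered, and stage $i+1$ then starts. After stage $T$, we keep using $\Phi_T=\Phi$.

**Lemma 5.** With probability at least $0.89$, the staged run starts all $T$ stages. Its number $Z_o$ of level-$o$ projections satisfies $\mathbb EZ_o\le2\Pi_o$.

*Proof.* No answer depends on $v_k$ before the answer that finishes stage $k$. Thus the sequence of query points and any output produced in stages $1,\dots,k$ is independent of $v_k$.

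At such a point, $t_k\ge0$ requires $\langle v_k,z_j\rangle>\|z_j\|/2$. By the standard bound on spherical caps, this has probability at most $e^{-d_0/8}$. The union over $k$ and over these points has probability at most $T(Q+1)e^{-d_0/8}\le1/(100Q)$.

Outside this union, the staged and real runs coincide, and $t_{T-1}(\hat x)>0$ forces stage $T$ to have started. Both claims now follow from (8) and $Z_o\le Q$. ∎

### B.5 One memory state cannot pass both kinds of test

Fix the seed, the directions $v_k$ and the indices $\iota_k$. Only the matrices $G_o$ remain random.

Suppose first that both levels are active. Let $i$ be a leaf of level I, let $i'$ be the last leaf of its block, and let $\mathsf c$ be any configuration. Consider two experiments.

- **Experiment I.** For each of the $100m_{\rm I}$ possible values of $\iota_i$, run stage $i$ from $\mathsf c$. Abort the trial if it requests any projection.
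- **Experiment II.** For each of the $100m_{\rm II}$ possible values of $\iota_{i'}$, run stages $i,\dots,i'$ from $\mathsf c$. Abort the trial if it requests a level-II projection.

Let $\mathcal E_o(i,\mathsf c)$ be the event that at least $99m_o$ trials of Experiment $o$ finish their last stage. If only one level is active, take $i=i'$ to be any leaf and let $\mathcal E_{\rm I}$ be the sure event.

**Lemma 6.** With probability at least $0.99$, no pair $(i,\mathsf c)$ satisfies both $\mathcal E_{\rm I}(i,\mathsf c)$ and $\mathcal E_{\rm II}(i,\mathsf c)$.

*Proof.* Fix $(i,\mathsf c)$ and one experiment, and concatenate its trials. Let $\bar m$ be the largest active $m_o$, so there are at most $100\bar mQ$ calls.

*Counting records.* The *record* of the experiment has one entry for each dictionary key of each active level. The entry either says that the key is never hit, or gives the position of its first hit and its index among the net points within distance $5$ of that query. Since $\log Q\le n_o$ and $m_o\bar m\le\bar D$, the logarithm of the number of possible records is at most
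$$\sum_{o\text{ active}}100m_o\log\big(1+100\bar mQ\,11^{n_o}\big)\le C\sum_{o\text{ active}}m_o(\bar m+n_o)\le C\bar D .$$

*Replay.* A record lets us replay Experiment I without knowing either matrix. Inductively, the next query is known. The record then identifies every key whose first hit occurs at or before this query. The other keys are not hit, so they do not affect the answer. The functions $\Phi_k$ depend on the matrices only through the keys. Hence the answer, the next configuration and the end of the stage are all determined.

If $\mathcal E_{\rm I}$ holds, the replay recovers the keys of $99m_{\rm I}$ dictionary indices. Take the union, over all records whose replay does so, of the corresponding events of Lemma 4. This is a set of values of $G_{\rm I}$ that does not depend on $G_{\rm II}$ and has probability at most $C^{\bar D}R_{\rm I}^{-\bar D_{\rm I}}$. It contains $G_{\rm I}$ whenever $\mathcal E_{\rm I}$ holds.

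Now fix the matrix of the level other than II. Projections of that level can then be answered during a replay, so the same argument applies to Experiment II. It bounds the conditional probability of $\mathcal E_{\rm II}$ by $C^{\bar D}R_{\rm II}^{-\bar D_{\rm II}}$.

*Union bound.* By Fubini's theorem,
$$\mathbb P(\mathcal E_{\rm I}\cap\mathcal E_{\rm II})\le C^{\bar D}\prod_{o\text{ active}}R_o^{-\bar D_o}.$$
There are at most $T(Q+1)2^M\le C^{\bar D}2^M$ pairs $(i,\mathsf c)$. By (6), their union has probability at most $(Cc/c_1)^{\bar D}$. This is below $0.01$ for small $c$. ∎

### B.6 Proof of Theorem 1

In a stage of level I, call every projection *counted*. In a stage of level II, call only the level-II projections counted.

A started stage $i$ is *easy* if, from its actual starting configuration, at least $99\%$ of the values of $\iota_i$ would finish it without a counted projection. Let $H_o$ be the number of level-$o$ stages that start and are not easy.

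Whether stage $i$ starts and is easy is determined by the seed, the directions, the matrices and $\iota_1,\dots,\iota_{i-1}$. The index $\iota_i$ is independent of these. So with conditional probability at least $1/100$, a stage that is not easy either contains a counted projection or never finishes. At most one started stage never finishes. By Lemma 5,
$$\mathbb EH_{\rm I}\le100(\mathbb EZ_{\rm I}+\mathbb EZ_{\rm II}+1)\le500\Pi_{\rm I},\qquad\mathbb EH_{\rm II}\le100(\mathbb EZ_{\rm II}+1)\le300\Pi_{\rm II}.$$

With probability above $1/2$, the events of Lemmas 5 and 6 both hold. Then every block has at least one of these properties:

1. $J\ge1$ and none of its $J$ level-I stages is easy;
2. its level-II stage is not easy;
3. it contains a level-II projection.

Indeed, if all three fail, the configuration at the start of an easy level-I stage satisfies both $\mathcal E_{\rm I}$ and $\mathcal E_{\rm II}$. When $J=0$, use the start of the level-II stage instead.

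On this event, $N\le H_{\rm I}/J+H_{\rm II}+Z_{\rm II}$, with the first term omitted when $J=0$. Taking expectations gives $N/2\le802\,\Pi_{\rm II}$. This contradicts $N\ge2000\,\Pi_{\rm II}$, so (6) is false. ∎

## C Theoretical Analysis for C-AiPOD

### C.1 Proof of Lemma 3

Replacing $P$ with $I-P$ if necessary, assume that $P$ has rank $m$.

**Rounding.** Let $Y\in\mathbb R^{n\times k}$ have $k\le16n$ and $\|Y\|\le2$, and let $\eta\in(0,1]$. Round its entries independently and without bias to adjacent points of the grid of mesh $\eta/(9\sqrt n)$. Call the result $\hat Y$.

For unit vectors $a,b$, Hoeffding's inequality gives $\mathbb P(|a^\top(\hat Y-Y)b|>\eta/2)\le2e^{-40n}$. A union bound over $1/4$-nets, which have at most $9^{17n}$ pairs, gives $\|\hat Y-Y\|\le\eta$ with probability at least $1-2e^{-n}$.

Each rounded column is a grid point of norm at most $3$. By comparing volumes, it takes $n\log(C/\eta)$ bits. Columns can be rounded as they arrive.

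**Coarse step.** Let $\Omega\in\mathbb R^{d\times16m}$ be standard Gaussian and $Y=P\Omega/\sqrt{16m}$. By (5), the $m$ nonzero singular values of $Y$ lie in $[1/2,3/2]$ with probability at least $1-2e^{-m/2}$. Store $\hat Y$ with $\eta=1/64$. This takes $16m$ projections and $O(m(d-m))$ bits.

Let $P_0$ minimize $\|(I-P_0)\hat Y\|$ over orthogonal projectors of rank $m$. Since $P$ is a candidate, $\|(I-P_0)Y\|\le1/32$. The two projectors have equal rank, so $\|P-P_0\|=\|(I-P_0)P\|\le1/16$.

**Fine step.** Let $V,V_\perp$ be orthonormal bases of the range and kernel of $P_0$, chosen as functions of $\hat Y$. Round and store $V_\perp^\top PV$ with $\eta=\delta/4$. This takes $m$ projections and $m(d-m)\log(C/\delta)$ bits.

Let $\tilde P$ be an orthogonal projector within $1/16$ of $P_0$ whose corresponding block is within $\delta/4$ of the stored one. It exists because $P$ qualifies. The difference $Z=P-\tilde P$ satisfies $Z=PZ+Z\tilde P$, and hence
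$$Z-P_0Z-ZP_0=(P-P_0)Z+Z(\tilde P-P_0).$$
In the basis $(V,V_\perp)$, the left side is $\operatorname{diag}(-Z_{11},Z_{22})$. The right side has norm at most $\|Z\|/8$. Since $\|Z_{21}\|\le\delta/2$, we get $\|Z\|\le\|Z\|/8+\delta/2$, so $\|Z\|\le\delta$.

The three failure probabilities sum to at most $6e^{-m/2}$. If a column is too long to store or no $\tilde P$ qualifies, set $\tilde P=0$. ∎

### C.2 Proof of Theorem 2

We first assume that the caches are accurate and ignore the stopping rule.

**Supporting facts.** Let $V$ be an orthonormal basis of $\mathcal Y$. In this basis the LL problem is unconstrained. By Ghadimi and Wang (2018, Lemmas 2.1–2.2), $y^*$ and $\nabla F$ are Lipschitz, and
$$\nabla F=\nabla_xf+\nabla_{xy}g\,u^*,\qquad u^*(x)=-V(V^\top\nabla_{yy}g\,V)^{-1}V^\top\nabla_yf,$$
with derivatives taken at $(x,y^*(x))$. These formulas show that $\|u^*\|\le\ell/\mu$, that $u^*$ is Lipschitz, and that $\|\nabla F\|\le C$. At a fixed $x$, the exact $y$-update is a $(1-\mu/\ell)$-contraction with fixed point $y^*(x)$. At $(x,y^*(x))$, the same holds for the $u$-update and $u^*(x)$.

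**Error of the lower level.** Let $\zeta_k$ be the sum of the norms of all sampling, rounding and lazy-projection errors in iterations $k-1$ and $k$. Since $u^k$ is bounded, $\mathbb E\zeta_k^2\le C/K$. Set $\bar x^k=P_xx^k$, so that $\|x^k-\bar x^k\|\le\zeta_k$, and define
$$X_k=\|\bar x^{k+1}-\bar x^k\|,\qquad Y_k=\|y^k-y^*(\bar x^k)\|,\qquad U_k=\|u^k-u^*(\bar x^k)\|.$$
The contraction and Lipschitz properties give
$$Y_{k+1}\le(1-\mu/\ell)Y_k+C(X_k+\zeta_k),\qquad U_{k+1}\le(1-\mu/\ell)U_k+C(Y_k+X_k+\zeta_k).$$
Write $|\cdot|$ for the $\ell_2$ norm of a sequence over $k<K$. Then $\mathbb E|\zeta|^2\le C$. Since $Y_0,U_0\le C$, the recursions yield
$$|Y|+|U|\le C(1+|X|+|\zeta|),\tag{9}$$
with $C$ independent of $\alpha\le1$.

**Descent of the upper level.** We have $\bar x^{k+1}-\bar x^k=-\alpha P_x\nabla F(\bar x^k)+\alpha e^k$, where $\|e^k\|\le C(Y_k+U_k+\zeta_k/\alpha)$. Summing the smoothness inequality for $F$ and using (9) gives
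$$(1/\alpha-C)|X|^2\le\Delta+C(1+|X|+|\zeta|/\alpha)\,|X| .$$
For a small constant $\alpha$, it follows that $|X|+|Y|+|U|\le C(1+|\zeta|)$. Therefore $\sum_{k<K}\mathbb E\|\nabla F(\bar x^k)\|_{P_x}^2\le C$, and the left side of (2) is at most $C/K$.

**Number of projections.** The $k$-th input of each lazy routine is within $C(Y_k+U_k+\zeta_k)$ of a fixed Lipschitz function of $\bar x^k$. By the Cauchy–Schwarz inequality, the inputs trace a path of length at most $C\sqrt K(1+|\zeta|)$.

Between consecutive oracle calls, this path covers a distance of at least $K^{-1/2}/\delta_o$. Each routine thus makes at most $1+C\delta_oK$ calls in expectation. Including the cache, level $o$ uses at most $17r_o^*+2+C\delta_oK$ projections.

**Failure events.** We have $\|\bar x^k\|\le\sqrt K|X|$. Together with Assumptions 1, 3 and 4, this shows that each of the $O(K^2)$ vectors written to memory has second moment $O(K)$. By Markov's inequality, the stopping rule fires with probability $O(1/K)$.

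The caches fail with probability at most $12\epsilon^2$. Since $\nabla F$ is bounded and each iteration makes at most three projections, these events add $O(1/K+\epsilon^2)$ to the left side of (2) and $O(1)$ to the expected counts. The stated parameters therefore give (2) and meet both budgets.

**Memory and calls.** Besides the caches, the algorithm holds $O(1)$ vectors of $O((d_x+d_y)\log K)$ bits each. A cache is built only if $\delta_o<1$, and it then takes $D_o\log\frac{C}{\epsilon\Pi_o}$ bits by Lemma 3. In that case $r_o^*\le\Pi_o=O(1/\epsilon)$, so the total number of calls is $K^2+O(K)=O(\epsilon^{-2})$. ∎
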